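# A Short Proof That Infinitesimal Angle and Bearing Rigidity Coincide in the Plane, with Application to Formation Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Jing, Zhang, Lee and Wang that a framework in the plane (with distinct points and at least one edge) is infinitesimally angle rigid exactly when it is infinitesimally bearing rigid. No genericity is assumed. The proof separates the edges that turn from those that do not, and reads off a nontrivial bearing motion whenever both kinds occur. We also give direct proofs of the two principal applications. Strongly nondegenerate triangulated Laman frameworks are determined by angles up to similarity, and the gradient controllers for infinitesimally rigid angle constraints converge locally and exponentially.

*Key words:* Angle rigidity; Bearing rigidity; Formation control.

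## 1 Introduction

In formation control, a group of agents must reach a prescribed shape using local measurements. One therefore needs to know which local constraints determine a shape. For distances this is the subject of classical rigidity theory [1], and for directions it is the subject of bearing rigidity theory [10].

Jing, Zhang, Lee and Wang [6] developed the corresponding theory for unsigned angles between adjacent edges. Their central result, [6, Theorem 3], is the equivalence of infinitesimal angle rigidity and infinitesimal bearing rigidity in the plane. The difficulty is that the cosine of an angle has zero derivative when the two edges are parallel, so such an angle carries no first-order information. The proof in [6] passes from bearing rigidity to distance rigidity and quotes a noncollinearity lemma for distance rigid frameworks. It then constructs a special set of angles, and propagates a rotation coefficient through an auxiliary graph on the edges.

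Several related results have appeared since. The closest is due to Dewar et al. [2, Lemma 2.6 and Corollary 2.15], who describe angle motions by the angular velocities of edges. In their model all edges of a color class are required to have the same angular velocity, so the difficulty above does not arise. Nor does it arise for the signed angles of Huang and Jing [3]. Presenza et al. [9] compare angles with body-frame bearings on directed graphs in any dimension, under a nondegeneracy hypothesis. Shape determination has been extended to larger classes of frameworks in [5] and [4], the latter using [6, Theorem 3] as an input.

The contributions of this paper are the following.

(i) We prove [6, Theorem 3] at full strength from one derivative formula and one partition of the edges; see Theorem 1. The proof needs no distance rigidity, no quoted lemma, no specially constructed set of angles and no auxiliary graph.

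(ii) We prove the shape determination theorem [6, Theorem 7] for strongly nondegenerate triangulated Laman frameworks; see Theorem 2. The congruence theorem [6, Theorem 4] and its Cholesky and Householder lemmas are not needed. One side assertion of [6, Theorem 7(ii)], the minimality of its angle set, is false, and Remark 3.3 gives a counterexample.

(iii) We prove the local convergence results [6, Theorems 8 and 9] without center manifold theory, for any set of angles that makes the target infinitesimally angle rigid; see Theorem 3.

Several ingredients are borrowed. The aim of showing that all edges turn at one rate is already in [6], and the scalar form of that rate is in [2]. Sliding a vertex and translating a component are standard obstructions to rigidity. The induction for Theorem 2 follows the vertex-by-vertex pattern of [5, 6]. The complex linear description of similar formations is used in [7], and proving convergence by bounding the length of a gradient trajectory goes back to Łojasiewicz [8].

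Section 2 recalls the definitions. Section 3 proves the rigidity theorems, Section 4 treats formation control, and Section 5 concludes.

*Notations:* We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathbf i$ and inner product $\langle x,y\rangle=\operatorname{Re}(\bar xy)$. All dimensions and derivatives are real, and $\mathbf 1=(1,\dots,1)^T$. Two nonzero vectors are *parallel* if their quotient is real. $\mathcal G=(\mathcal V,\mathcal E)$ is an undirected graph on $\{1,\dots,n\}$ with at least one edge, and $\mathcal K$ is the complete graph on $\mathcal V$.

## 2 Preliminaries of bearing and angle rigidity

The definitions in this section are those of [6, 10]. A *framework* $(\mathcal G,p)$ consists of $\mathcal G$ and a configuration $p\in\mathbb C^n$ of distinct points (Remark 3.1 relaxes distinctness). Put $e_{ij}=p_i-p_j$. The *bearing* of the edge $(i,j)$ is $g_{ij}=e_{ij}/|e_{ij}|$.

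An *angle index set* is a subset $\mathcal T$ of
$$\mathcal T_{\mathcal G}=\{(i,j,k):(i,j),(i,k)\in\mathcal E,\ j<k\}.$$
Its *angle rigidity function* is
$$f_{\mathcal T}(p)=\big(\langle g_{ij},g_{ik}\rangle\big)_{(i,j,k)\in\mathcal T},$$
which is smooth wherever adjacent vertices have different positions. We write $f_{\mathcal K}$ when $\mathcal T=\mathcal T_{\mathcal K}$.

Let $\mathcal B$ be the space of velocities $v\in\mathbb C^n$ along which every edge bearing has zero derivative at $p$. Let $\mathcal A_{\mathcal T}=\operatorname{null}Df_{\mathcal T}(p)$. The trivial motions for bearings and for angles are, respectively,
$$\mathcal S_0=\{ap+b\mathbf 1:a\in\mathbb R,\ b\in\mathbb C\},\qquad \mathcal S=\{ap+b\mathbf 1:a,b\in\mathbb C\}.$$
These spaces have dimensions 3 and 4.

**Definition 2.1.** A framework $(\mathcal G,p)$ is

- *infinitesimally bearing rigid* if $\mathcal B=\mathcal S_0$;
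- *infinitesimally angle rigid* if $\mathcal A_{\mathcal T}=\mathcal S$ for some $\mathcal T$;
- *globally angle rigid* if $f_{\mathcal T}^{-1}(f_{\mathcal T}(p))=f_{\mathcal K}^{-1}(f_{\mathcal K}(p))$ for some $\mathcal T$.

Such a $\mathcal T$ is *suitable* for the property in question. It is *minimally suitable* if none of its proper subsets is suitable.

Finally, $\mathscr S_p$ denotes the set of images of $p$ under similarities of the plane, reflections included. Every $f_{\mathcal T}$ is invariant under similarities.

## 3 Angle rigidity

For a velocity $v$, define the *turning rate* of the edge $(i,j)$ by
$$\omega_{ij}(v)=\operatorname{Im}\frac{v_i-v_j}{p_i-p_j}=\omega_{ji}(v).$$

**Lemma 3.1.** (a) $v\in\mathcal B$ if and only if $\omega_{ij}(v)=0$ on every edge.

(b) $v\in\mathcal A_{\mathcal T}$ if and only if, for each $(i,j,k)\in\mathcal T$, either $\omega_{ij}(v)=\omega_{ik}(v)$ or $e_{ij}$ is parallel to $e_{ik}$.

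**Proof.** Along $p+tv$, the derivative at $t=0$ of a local branch of $\theta_{ij}=\operatorname{Im}\log e_{ij}$ is $\omega_{ij}$. Hence $g_{ij}=\exp(\mathbf i\theta_{ij})$ has derivative $\mathbf i\,\omega_{ij}g_{ij}$, and $\langle g_{ij},g_{ik}\rangle=\cos(\theta_{ij}-\theta_{ik})$ has derivative $-(\omega_{ij}-\omega_{ik})\sin(\theta_{ij}-\theta_{ik})$. $\square$

Since $\omega_{ij}(ap+b\mathbf 1)=\operatorname{Im}a$, the lemma gives
$$\mathcal B\subseteq\mathcal A_{\mathcal T},\qquad \mathcal S\subseteq\mathcal A_{\mathcal T},\qquad \mathcal B\cap\mathcal S=\mathcal S_0. \tag{1}$$

### 3.1 Equivalence with infinitesimal bearing rigidity

**Theorem 1.** *A framework $(\mathcal G,p)$ in the plane is infinitesimally angle rigid exactly when it is infinitesimally bearing rigid.*

**Proof.** If $\mathcal A_{\mathcal T}=\mathcal S$, then (1) gives $\mathcal B=\mathcal B\cap\mathcal S=\mathcal S_0$.

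Conversely, let $\mathcal B=\mathcal S_0$ and $v\in\mathcal A_{\mathcal T_{\mathcal G}}$. We show that $v\in\mathcal S$. Call an edge *still* if its turning rate under $v$ is zero, and *turning* otherwise. After subtracting a real multiple of $\mathbf ip\in\mathcal S$ from $v$, we may assume that some edge is still. If every edge is still, then $v\in\mathcal B\subseteq\mathcal S$. Otherwise both kinds occur, and we define a velocity $w$ as follows.

- Suppose some vertex $i$ meets a still edge $(i,j)$ and a turning edge $(i,k)$. By Lemma 3.1(b), every still edge at $i$ is parallel to every turning edge at $i$, so all edges at $i$ are parallel. Put $w_i=e_{ij}$, and $w=0$ at all other vertices, including $j$ and $k$.
- Suppose no vertex meets both kinds. Put $w=1$ at the ends of turning edges, and $w=0$ at all other vertices, including both ends of every still edge.

In either case all turning rates of $w$ vanish, so $w\in\mathcal B=\mathcal S_0$. Moreover, $w$ is nonzero and vanishes at two vertices. This is impossible, because $ap_l+b$ vanishes for two values of $l$ only if $a=b=0$. $\square$

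**Remark 3.1.** It suffices that adjacent vertices have distinct positions. The contradiction above then persists unless we are in the first case and all vertices other than $i$ share one position. In that event $i$ is the only neighbor of $j$. The velocity equal to $e_{ij}$ at $j$ and zero elsewhere lies in $\mathcal B$, but not in $\mathcal S_0$, since $p_j=p_k$. The later proofs also use only this weaker assumption, except where $f_{\mathcal K}(p)$ must be defined.

**Remark 3.2.** The proof also covers the smaller index set of [6, Algorithm 1]. At each vertex $i$, that algorithm chooses nonparallel edges $(i,j)$ and $(i,k)$. It pairs $(i,j)$ with every edge at $i$ not parallel to it, and pairs $(i,k)$ with the remaining edges at $i$. By Lemma 3.1(b), these angles force all turning rates at $i$ to agree. Thus a vertex with two nonparallel edges cannot meet both kinds of edge, and this is the only property of $\mathcal T_{\mathcal G}$ that we used.

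### 3.2 Shape determination for triangulated frameworks

A *triangulated Laman graph* $\mathcal L_n$, $n\ge3$, is built from the edge $(1,2)$ by joining each vertex $l=3,\dots,n$ in turn to both ends $i_l<j_l$ of an existing edge. It has $2n-3$ edges, and its triangles are the triples $\{i_l,j_l,l\}$. The framework $(\mathcal L_n,p)$ is *strongly nondegenerate* if none of these triangles is collinear.

For $l\ge4$, the edge $(i_l,j_l)$ lies in a triangle before $l$ is added. Let $k_l<l$ be the smallest common neighbor of $i_l$ and $j_l$. The index sets of [6, Theorem 7] are
$$\mathcal T^*=\{(i_l,j_l,l),(j_l,i_l,l):3\le l\le n\},\qquad \mathcal T^\dagger=\mathcal T^*\cup\{(i_l,k_l,l):4\le l\le n\}.$$

**Theorem 2.** *(i) $(\mathcal L_n,p)$ is infinitesimally angle rigid if and only if it is strongly nondegenerate. In that case $\mathcal T^*$ is minimally suitable, and deleting any edge destroys infinitesimal angle rigidity.*

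*(ii) If $(\mathcal L_n,p)$ is strongly nondegenerate, then $f_{\mathcal T^\dagger}^{-1}(f_{\mathcal T^\dagger}(p))=\mathscr S_p$, and $\mathcal T^\dagger$ is suitable for global angle rigidity.*

**Proof.** We write $i,j,k$ for $i_l,j_l,k_l$.

(i) Assume strong nondegeneracy and let $v\in\mathcal A_{\mathcal T^*}$. Subtract an element of $\mathcal S$ so that $v_1=v_2=0$. By Lemma 3.1(b), the three edges of each triangle have the same turning rate. If $v_i=v_j=0$, then $\omega_{il}=\omega_{jl}=\omega_{ij}=0$. Thus $v_l$ is a real multiple of both $e_{il}$ and $e_{jl}$, which forces $v_l=0$. By induction $v=0$, so $\mathcal A_{\mathcal T^*}=\mathcal S$. No proper subset is suitable, because $|\mathcal T^*|=2n-4$ is the codimension of $\mathcal S$.

By Theorem 1, infinitesimal angle rigidity requires the turning rates, as linear forms in $v$, to have rank $2n-3$. This fails when one of the $2n-3$ edges is deleted. It also fails when a triangle $\{i,j,l\}$ lies on a line of direction $u$, for then we have the nontrivial real relation
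$$\frac{e_{ij}}u\,\omega_{ij}+\frac{e_{jl}}u\,\omega_{jl}+\frac{e_{li}}u\,\omega_{li}
=\operatorname{Im}\frac{(v_i-v_j)+(v_j-v_l)+(v_l-v_i)}u=0.$$

(ii) Let $f_{\mathcal T^\dagger}(q)=f_{\mathcal T^\dagger}(p)$. Each triangle of $q$ shares two angles with the corresponding nondegenerate triangle of $p$, so the two are similar. After applying a similarity to $q$, we may assume that $q$ and $p$ agree at $1,2,3$.

Let $l\ge4$, and suppose they agree at all vertices before $l$. The similar triangles on $\{i,j,l\}$ then have the same base, so $|q_l-p_i|=|p_l-p_i|$. The constraints $(i,j,l)$ and $(i,k,l)$ therefore read
$$\langle q_l-p_l,e_{ij}\rangle=\langle q_l-p_l,e_{ik}\rangle=0.$$
Since $\{i,j,k\}$ is a triangle of $\mathcal L_n$, the vectors $e_{ij}$ and $e_{ik}$ span the plane. Hence $q_l=p_l$, and by induction $q=p$. This proves the last inclusion in
$$\mathscr S_p\subseteq f_{\mathcal K}^{-1}(f_{\mathcal K}(p))\subseteq f_{\mathcal T^\dagger}^{-1}(f_{\mathcal T^\dagger}(p))\subseteq\mathscr S_p,$$
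and the other two are immediate. $\square$

**Remark 3.3.** In [6, Theorem 7(ii)], $\mathcal T^\dagger$ is further said to be minimally suitable. This can fail. Take $p=(0,1,\mathbf i,1+\mathbf i)$, with both 3 and 4 joined to 1 and 2, and remove $(1,2,4)$ from $\mathcal T^\dagger$. Let $q$ satisfy the four remaining constraints, normalized to agree with $p$ at $1,2,3$. The right angle $(2,1,4)$ gives $\operatorname{Re}q_4=1$. The angle $(1,3,4)$ gives $\arg q_4\in\{\pi/4,3\pi/4\}$. Hence $q_4=1+\mathbf i$, and the smaller set is still suitable.

## 4 Application to formation control

### 4.1 The gradient controllers

Let $(\mathcal G,p^*)$ be a target formation and $\mathcal T$ an angle index set. Put $\delta(p)=f_{\mathcal T}(p)-f_{\mathcal T}(p^*)$. The shape controller of [6] gives the closed loop
$$\dot p=-\nabla\tfrac12\|\delta(p)\|^2, \tag{2}$$
with target set $\mathscr E=\mathscr S_{p^*}$.

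To prescribe orientation and scale as well, choose $\tilde p\in\mathscr E$ and two adjacent leaders $l_1,l_2$. Put $\eta(p)=(p_{l_1}-p_{l_2})-(\tilde p_{l_1}-\tilde p_{l_2})$. The second controller of [6] gives
$$\dot p=-\nabla\tfrac12\big(\|\delta(p)\|^2+|\eta(p)|^2\big), \tag{3}$$
with target set $\mathscr E_M=\tilde p+\mathbb C\mathbf 1$.

**Assumption 4.1.** $\mathcal T$ is suitable for infinitesimal angle rigidity of $(\mathcal G,p^*)$.

In [6], the target contains a spanning strongly nondegenerate triangulated Laman framework, and $\mathcal T$ contains two angles of each triangle. Assumption 4.1 then holds by the proof of Theorem 2(i), which works for any two angles of each triangle.

### 4.2 Stability analysis

Near each of its points, either target set coincides with an affine subspace. An orthogonal projection can therefore replace the center manifold reduction.

**Lemma 4.1.** *Let $F$ be a smooth map from a neighborhood of $q\in\mathbb R^N$ to $\mathbb R^s$, and let $L=\operatorname{null}DF(q)$. Suppose $F(q+y)=0$ for all small $y\in L$. Then there are $\gamma,M>0$ such that each solution of $\dot x=-\nabla\frac12\|F(x)\|^2$ starting sufficiently near $q$ exists for all $t\ge0$ and satisfies*
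$$\|x(t)-x^\dagger\|\le Me^{-\gamma t}\|x(0)-q\|$$
*for some $x^\dagger\in q+L$.*

**Proof.** See Appendix A. $\square$

**Theorem 3.** *Under Assumption 4.1, the following statements hold.*

*(i) For each $q\in\mathscr E$ there are $\varepsilon,\gamma,M>0$ such that every solution of (2) with $\|p(0)-q\|<\varepsilon$ satisfies*
$$\|p(t)-p^\dagger\|\le Me^{-\gamma t}\|p(0)-q\|,\qquad t\ge0,$$
*for some $p^\dagger\in\mathscr E$.*

*(ii) The same holds for (3) with $\mathscr E_M$ in place of $\mathscr E$, and with constants independent of $q$. In particular, $\mathscr E_M$ is locally exponentially stable.*

**Proof.** (i) Take $F=\delta$. The similarity carrying $p^*$ to $q$ is an invertible affine map preserving $f_{\mathcal T}$. Hence $L=\operatorname{null}D\delta(q)$ has dimension 4, and (1) gives $L=\{aq+b\mathbf 1:a,b\in\mathbb C\}$. The points of $q+L$ near $q$ have the form $(1+a)q+b\mathbf 1$ with $a\ne-1$. They lie in $\mathscr E$, where $\delta$ vanishes, so Lemma 4.1 applies. Its estimate at $t=0$ gives $\|p^\dagger-q\|\le(1+M)\varepsilon$, so $p^\dagger\in\mathscr E$ when $\varepsilon$ is small.

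(ii) Take $F=(\delta,\eta)$ and $q\in\mathscr E_M$. The derivative of $\eta$ sends $aq+b\mathbf 1$ to $a(q_{l_1}-q_{l_2})$. Hence $L=\mathbb C\mathbf 1$ and $q+L=\mathscr E_M$, on which $F$ vanishes. Lemma 4.1 applies, and the constants are uniform because $F$ is invariant under translations. $\square$

## 5 Conclusion

The equivalence of infinitesimal angle and bearing rigidity in the plane comes down to one observation: an angle motion that turns some edges and leaves others still exposes either a vertex that can slide or a disconnected graph. Shape determination for strongly nondegenerate triangulated frameworks follows by placing one vertex at a time. Local convergence of the gradient controllers follows from infinitesimal rigidity and the flatness of the target sets.

## Appendix A: Proof of Lemma 4.1

Put $R=DF(q)$, and write $x=q+y+z$ with $y\in L$ and $z\perp L$. Choose $\sigma>0$ with $\|Rz\|\ge\sigma\|z\|$ on $L^\perp$. Take a closed ball about $q$, of radius $r$, on which $\|DF-R\|\le\sigma/4$ and on whose intersection with $q+L$ the map $F$ vanishes.

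For $x$ in this ball, the segment from $q+y$ to $x$ also lies in the ball, and
$$F(x)=\int_0^1DF(q+y+\tau z)\,z\,d\tau.$$
Thus $F(x)$ and $DF(x)z$ both lie within $\sigma\|z\|/4\le\|Rz\|/4$ of $Rz$. With $\gamma=7\sigma^2/16$ and $C=(\|R\|+\sigma/4)^2$, it follows that
$$\langle DF(x)z,F(x)\rangle\ge\big(1-\tfrac12-\tfrac1{16}\big)\|Rz\|^2\ge\gamma\|z\|^2,\qquad \|DF(x)^TF(x)\|\le C\|z\|.$$

The flow is $\dot x=-DF(x)^TF(x)$. As long as a solution stays in the ball,
$$\tfrac12\tfrac{d}{dt}\|z\|^2=\langle z,\dot x\rangle\le-\gamma\|z\|^2,$$
and therefore
$$\|z(t)\|\le e^{-\gamma t}\|x(0)-q\|,\qquad \|\dot x(t)\|\le Ce^{-\gamma t}\|x(0)-q\|.$$

If $(1+C/\gamma)\|x(0)-q\|<r$, the second bound keeps the solution away from the boundary of the ball. The solution then exists for all $t\ge0$, has finite length, and converges to a point $x^\dagger$. The first bound gives $x^\dagger\in q+L$. Integrating the second over $[t,\infty)$ gives the claim with $M=C/\gamma$. $\square$
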